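# Bayesian adaptive estimation with overlapping trials of random duration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much information an adaptive experiment with dichotomous results can gain when its trials overlap in time. For the noisy step-threshold model with an atomless prior and any fixed schedule of trials, the optimal gain lies between two values of the logarithm of one polynomial, which counts the sets of pairwise non-overlapping trials. Placing each trial at a draw from the current posterior is optimal up to a universal constant factor, whatever the schedule and the noise level. We then consider $k$ observers with i.i.d. response times $C$ of finite mean, whose trials cannot be aborted. In every model of finite Vapnik–Chervonenkis dimension in which a sequential experiment gains information at a positive rate, the optimal gain per unit time equals, up to factors depending only on the model, the root $\lambda$ of $\lambda\,\mathrm{E}(C)=k\,\mathrm{E}(e^{-\lambda C})$. It is thus of order $\log k$ for constant response times, $(\log k)^2$ for the decision times of a symmetric diffusion, and $\sqrt k$ for exponential ones. For threshold models, we obtain the exact leading constant in the first two cases, and we also allow the response time to depend on the result.

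**Contents**

1 Introduction; 2 Examples; 3 Arbitrary schedules; 4 Random response times; A Lemmas

## 1 Introduction

This paper concerns the estimation of a random parameter $\Theta$ from trials whose placements are chosen adaptively and whose results take time to arrive. The goal is to maximize the expected information gained by a given time.

Kujala (2008) studied this problem for one observer and proposed maximizing the expected gain of a trial divided by its expected duration. He also noted how badly a threshold experiment tolerates batching: $n$ consecutive trials can give $n$ bits, whereas $n$ simultaneous ones give at most $\log_2(n+1)$.

An experiment with many observers of the same $\Theta$, such as online raters, laboratory instruments or simulation runs, lies between these extremes. Its trials overlap irregularly, and each must be placed while others are unanswered. We determine what such an experiment can achieve. It turns out that randomness of the durations, which does not affect the long-run rate of one observer, can raise the value of $k$ observers from logarithmic to polynomial in $k$.

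The remainder of this section gives the framework, the results and the earlier work. Section 2 contains examples. Section 3 treats arbitrary fixed schedules, and Section 4 treats random response times. Auxiliary inequalities are proved in the appendix.

### 1.1 The model

A *model* consists of a prior for $\Theta$, rates $0\le a<b\le1$, and measurable functions $f_x(\theta)\in\{0,1\}$ indexed by the placements $x$. The result $Y\in\{0,1\}$ of a trial placed at $x$ satisfies

$$\Pr\{Y=1\mid\theta\}=a+(b-a)f_x(\theta).$$

Results are independent given $\theta$, and placements may be repeated. The *dimension* of the model is its Vapnik–Chervonenkis dimension: the largest $d$ such that $(f_{x_1}(\theta),\dots,f_{x_d}(\theta))$ takes all $2^d$ values for some $x_1,\dots,x_d$.

In the *$d$-threshold model*, $\Theta$ has $d$ independent real components with atomless priors, and $f_{(l,x)}(\theta)=[\theta_l\le x]$, where brackets denote an indicator. Its dimension is $d$. For $d=1$, it is the simplified psychometric model of Kujala (2008, Example 2.1).

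Logarithms are natural, and $h$ denotes the binary entropy. A trial with $\Pr\{f_x(\Theta)=1\}=z$ has expected gain

$$G(z)=h(a+(b-a)z)-(1-z)h(a)-zh(b).$$

This function is concave and vanishes at $0$ and $1$. We write $\kappa:=\max_zG(z)\le\log2$.

Strategies are measurable and may be randomized. The *gain* of a strategy is the mutual information between $\Theta$ and everything the experimenter has seen. Conditioning on a variable independent of $\Theta$ cannot decrease it, so in upper bounds we may condition on the randomization.

**Remark 1.1.** The upper bounds also cover graded models, $\Pr\{Y=1\mid\theta\}=a+(b-a)\psi_x(\theta)$ with $\psi_x\in[0,1]$. A trial at $x$ is then a trial of $f_{(x,u)}(\theta)=[u\le\psi_x(\theta)]$ with $u$ drawn uniformly from $[0,1]$. The dimension of a graded model means that of this family.

### 1.2 Schedules

A *schedule* is a list of intervals $(s_i,t_i]$, where $0\le s_i<t_i$ and $t_1\le\dots\le t_n$. Trial $i$ is placed at time $s_i$, and its result arrives at time $t_i$. Its placement may therefore use the first

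$$\sigma(i):=\#\{j:t_j\le s_i\}<i$$

results. The central object is the polynomial

$$Z(\zeta):=\sum_S\zeta^{|S|},$$

where $S$ ranges over all sets of pairwise disjoint trials, including the empty set. Let $Z_i$ be the same sum for the first $i$ trials. Separating the sets that contain trial $i$ gives

$$Z_0=1,\qquad Z_i=Z_{i-1}+\zeta Z_{\sigma(i)}.\tag{1}$$

### 1.3 Results

For one threshold and every schedule, we prove that

$$\log Z(\kappa/e)\le\text{optimal gain}\le\log Z(b-a).\tag{2}$$

The lower bound is achieved by *posterior sampling*, which places each trial at an independent draw from the posterior available when the trial starts. With $d$ thresholds, it first picks a component uniformly at random. This rule ignores the running trials and needs no knowledge of the schedule. In the $d$-threshold model, it nevertheless obtains at least $1/89$ of the gain of the best strategy that knows the schedule in advance (Corollary 3.5).

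Next, let $k$ observers have i.i.d. positive response times $C$ with finite mean $\mu$, independent of the results. For $\rho>0$, let $\lambda(\rho)$ be the unique positive root of

$$\lambda=\rho\,\mathrm{E}(e^{-\lambda C}).\tag{3}$$

In the $d$-threshold model, the optimal gain per unit time is $d\,\lambda(\kappa k/(d\mu))$ up to universal constant factors, and the upper bound holds in every model of dimension $d$. These factors can be brought arbitrarily close to one by changing the argument of $\lambda$ by a constant factor (Theorem 4.1). This gives exact asymptotics whenever $\lambda$ is slowly varying.

Finally, any sequential strategy with dichotomous results can be run at a speed of order $\lambda(k/\mu)$ trials per unit time (Theorem 4.3). The same law therefore governs every finite-dimensional model with a positive sequential rate of gain.

### 1.4 Earlier work

Sequential search for a noisy threshold goes back to Horstein (1963). Optimality of the greedy rule under the entropy loss was shown by Kujala (2008) and by Jedynak et al. (2012). Kujala (2016) proved asymptotic optimality of the ratio rule in smooth models. These results concern one trial at a time. Pallone et al. (2014) study bisection in synchronous batches.

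Without noise, Kung (1976) discusses asynchronous search for a zero, and Ambainis et al. (2002) solve binary search with a constant delay. Cicalese and Vaccaro (2003) add missing answers. The constant-delay case of (1) with $\zeta=1$ is the recursion of delayed binary search, and Example 2.2 extends that counting argument directly. We are not aware of earlier matching bounds for noisy results on general schedules, or for a general law of the response time.

Posterior sampling is due to Thompson (1933), and Rodriguez and Ludkovski (2020) use it for root finding. Kandasamy et al. (2018) analyze an asynchronous version for Bayesian optimization with random evaluation times. There, asynchrony helps by completing more trials. In our setting, completing more trials is not enough, because most results are obsolete when they arrive.

## 2 Examples

### 2.1 Three schedules

**Example 2.1.** For $n$ consecutive trials, $Z(\zeta)=(1+\zeta)^n$. For a batch of $n$ trials, $Z(\zeta)=1+n\zeta$. Thus (2) contains both the linear and the logarithmic growth mentioned above. If each result arrives one trial late, then (1) reads $Z_i=Z_{i-1}+\zeta Z_{i-2}$, which gives Fibonacci numbers at $\zeta=1$.

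The batch also shows why the usual greedy rule needs changing. If it ignores the running trials, it puts the whole batch at one point and gains at most one bit.

### 2.2 A noiseless threshold

**Example 2.2.** For one threshold with $a=0$ and $b=1$, a strategy that knows the schedule can gain $\log Z(1)$.

The first $i$ results partition the line into intervals, which we call cells. Trial $i$ has one possible placement for each cell of the partition after $\sigma(i)$ results. Choose each placement in the interior of its cell, with all placements distinct. Each then splits exactly one cell of the partition after $i-1$ results, so the number of cells satisfies (1) with $\zeta=1$. Finally, move the placements, preserving their order, until all final cells are equally probable.

### 2.3 Waiting for the slowest observer

**Example 2.3.** Consider one threshold and exponential response times of mean $1$. A batch of $n\le k$ simultaneous trials gains at most $\log(n+1)$. Its expected duration is $1+\frac12+\dots+\frac1n\ge\log(n+1)$. Its gain-to-cost ratio is therefore at most $1$, however large $k$ is.

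A heuristic suggests that much more is possible. Give the same placement to $m$ observers and move on at the first answer. This takes time about $1/m$ and uses $m$ units of observer time, so $k$ observers should sustain it for $m\approx\sqrt k$. Section 4 shows that the order $\sqrt k$ is attainable and that no use of the late answers improves it.

## 3 Arbitrary schedules

### 3.1 Posterior sampling

**Theorem 3.1.** *In the $d$-threshold model, posterior sampling gains at least $d\log Z(\kappa/(ed))$ on every schedule.*

*Proof.* The components remain independent and atomless under every posterior. It therefore suffices to show that the information about a fixed component is at least $\log Z(\kappa/(ed))$.

Let $\pi_i$ be the posterior of this component given the placements and results of trials $1,\dots,i$. Let $\Pi_i$ be its distribution function, and let $J_i$ be the information in those trials about the component. With $D$ denoting the Kullback–Leibler divergence, the chain rule gives

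$$\mathrm{E}\,D(\pi_{i-1}\,\|\,\pi_{\sigma(i)})=J_{i-1}-J_{\sigma(i)}.$$

The random numbers used to place trial $i$ have no influence on trials $1,\dots,i-1$, even on those that start later than trial $i$. Hence, given those trials, trial $i$ concerns our component with probability $1/d$, and its placement then has law $\pi_{\sigma(i)}$, independently of $\Theta$. Thus

$$J_i-J_{i-1}=\frac1d\,\mathrm{E}\int G(\Pi_{i-1}(x))\,\pi_{\sigma(i)}(dx).$$

Put $g=d\pi_{i-1}/d\pi_{\sigma(i)}$. Under $\pi_{i-1}$, the variable $\Pi_{i-1}(x)$ is uniform. Jensen's inequality therefore yields

$$\int G(\Pi_{i-1})\,d\pi_{\sigma(i)}\ge\int\frac{G(\Pi_{i-1})}{g}\,d\pi_{i-1}\ge\exp\left(\int_0^1\log G(z)\,dz-D(\pi_{i-1}\,\|\,\pi_{\sigma(i)})\right).$$

If $z^*$ maximizes $G$, concavity gives $G(z)\ge\kappa\min\{z/z^*,(1-z)/(1-z^*)\}$. Hence $\int_0^1\log G\ge\log\kappa-1$. A second use of Jensen's inequality now gives

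$$J_i-J_{i-1}\ge\frac{\kappa}{ed}\,e^{J_{\sigma(i)}-J_{i-1}}.$$

Since $e^v\ge1+v$, it follows that

$$e^{J_i}\ge e^{J_{i-1}}+\frac{\kappa}{ed}\,e^{J_{\sigma(i)}}.$$

Comparison with (1) completes the proof. □

**Remark 3.1.** The proof applies to results in any finite set whose law depends on $\theta$ only through $f_x(\theta)$, with $\kappa$ again the largest possible gain of one trial.

### 3.2 Counting the possible results

Call a set of trials *$d$-thin* if no $d+1$ of its intervals have a common point. Let $Z^{(d)}(\zeta)$ be the sum of $\zeta^{|S|}$ over the $d$-thin sets $S$, so that $Z^{(1)}=Z$.

The next result extends the lemma of Sauer (1972) and Shelah (1972), which is the noiseless case of a single batch. The proof adapts the linear-algebraic proofs of that lemma (Frankl and Pach, 1983; Smolensky, 1997).

**Theorem 3.2.** *In a model of dimension at most $d$, every strategy on a fixed schedule gains at most $\log Z^{(d)}(b-a)$.*

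*Proof.* First let $a=0$ and $b=1$, and let the strategy be deterministic. Let $\mathsf L\subset\{0,1\}^n$ be the set of possible result vectors. The monomials $y_S=\prod_{i\in S}y_i$ span the real functions on $\mathsf L$. We show that those with $d$-thin $S$ suffice.

Suppose that $S$ contains a set $K$ of $d+1$ trials with a common point, and let $j=\min K$. Every trial in $K$ starts before $t_j$, so all their placements are functions of $y_{<j}=(y_1,\dots,y_{j-1})$. For each value of $y_{<j}$, some pattern $u(y_{<j})\in\{0,1\}^K$ is impossible on these placements. Hence, on $\mathsf L$,

$$y_{S\setminus K}\prod_{i\in K}\bigl(y_i-1+u_i(y_{<j})\bigr)=0.$$

Write each $u_i$ as a polynomial in $y_{<j}$, expand, and use $y_i^2=y_i$. This expresses $y_S$ through monomials $y_{S'}$ in which $S'$ omits at least one element of $K$ and has no new elements except ones smaller than $j$. For these sets, $\sum_{i\in S'}2^i<\sum_{i\in S}2^i$. By induction, the $d$-thin monomials span. Thus $|\mathsf L|\le Z^{(d)}(1)$, and the gain is at most $\log|\mathsf L|$.

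In general, a result can be generated by reporting $f_x(\Theta)$ with probability $b-a$, and otherwise tossing a coin whose law does not depend on $\Theta$. Condition on the set $A$ of trials of the first kind and on all the coins. The strategy becomes a noiseless one on the schedule $A$. Its gain is at most the logarithm of the number of $d$-thin subsets of $A$. The expectation of this number is $Z^{(d)}(b-a)$, and Jensen's inequality finishes the proof. □

This proves (2). By Example 2.2, the upper bound is attained for one noiseless threshold.

### 3.3 An upper bound for every noise level

For very noisy trials, $\kappa$ can be of order $(b-a)^2$, and the two sides of (2) are far apart. The next bound closes this gap. It also allows the starting times to depend on the results, which we need in Section 4.

We use one result of Haussler et al. (1994): *if $V\subset\{0,1\}^m$ has Vapnik–Chervonenkis dimension at most $d$, then at most $d|V|$ edges of the cube have both ends in $V$.* Combining this with a random subset of the coordinates is an idea of Haussler (1995). The sums of norms below are those underlying the information measure of Sibson (1969).

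**Proposition 3.3.** *Let the model have dimension at most $d$, let $0<\epsilon\le1$, and let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing. Consider a deterministic strategy that starts a bounded number $N$ of trials in $[0,T]$. Suppose that the decision to start a trial at time $s$, its placement, and its finishing time are all determined by the results that have arrived by time $s$. Then the gain by time $T$ is at most*

$$(1+\epsilon)\left(d\,\phi(T)+\frac{16\kappa}{\epsilon}\,\mathrm{E}\sum_{i=1}^Ne^{\phi(s_i)-\phi(t_i)}\right).$$

*Proof.* Put $\alpha=1+1/\epsilon$ and $w=\min\{1,16\kappa/\epsilon\}$. Let $\|\cdot\|$ be the $L^\alpha$ norm with respect to the prior.

For a function $g\ge0$ of $\theta$ and a set $S$ of trials, write $f_S=(f_{x_i})_{i\in S}$ and define

$$\Phi_S(g):=\sum_{u\in\{0,1\}^S}\bigl\|g\,[f_S=u]\bigr\|\ \ge\ \|g\|.$$

At time $s$, give each running trial the weight $q_i=we^{\phi(s)-\phi(t_i)}\le1$. Let $\Phi(g,q):=\mathrm{E}\,\Phi_S(g)$, where $S$ includes each running trial independently with probability $q_i$. We consider three kinds of change.

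*(a) A trial starts with weight $q_i$.* Since $\Phi_{S\cup\{i\}}\le2\Phi_S$, this multiplies $\Phi$ by at most $1+q_i\le e^{q_i}$.

*(b) The value of $\phi$ increases by $v$.* All weights are multiplied by $e^v$. We claim that $\Phi$ is multiplied by at most $e^{dv}$.

For fixed $S$, put $c_u=\|g[f_S=u]\|$. Removing a trial from $S$ merges pairs of neighboring patterns. Hence, summing over the edges $uu'$ of the cube,

$$\sum_{i\in S}(\Phi_S-\Phi_{S\setminus\{i\}})=\sum_{uu'}\left(c_u+c_{u'}-(c_u^\alpha+c_{u'}^\alpha)^{1/\alpha}\right)\le\sum_{uu'}\min\{c_u,c_{u'}\}.$$

For each $r>0$, the set $\{u:c_u>r\}$ has dimension at most $d$. Applying the edge bound and integrating over $r$ shows that the last sum is at most $d\sum_uc_u=d\,\Phi_S$. As $\Phi$ is multilinear in $q$,

$$\sum_iq_i\frac{\partial\Phi}{\partial q_i}=\mathrm{E}\sum_{i\in S}(\Phi_S-\Phi_{S\setminus\{i\}})\le d\,\Phi.$$

Integration gives the claim.

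*(c) The result of trial $i$ arrives.* At this moment $q_i=w$. Let $p_0$ and $p_1$ be the two possible laws of the result. Fix a set $S$ of other running trials and a pattern $u$. Apply Lemma A.2 with

$$A=\|g[f_S=u,\ f_{x_i}=0]\|,\qquad B=\|g[f_S=u,\ f_{x_i}=1]\|.$$

Summing over $u$ and averaging over $S$ gives

$$\sum_y\Phi\bigl(g\,p_{f_{x_i}}(y),\,q_{-i}\bigr)\le\Phi(g,q),$$

where $q_{-i}$ omits trial $i$.

Now let $\mathbf y$ range over the possible histories of results at time $s$. Let $g_{\mathbf y}(\theta)$ be the probability of $\mathbf y$ given $\theta$, and let $q_{\mathbf y}$ be the weights of its running trials. Let $K_{\mathbf y}$ be $d\,\phi(s)$ plus the sum of the starting weights of all trials started so far. Consider

$$\sum_{\mathbf y}e^{-K_{\mathbf y}}\,\Phi(g_{\mathbf y},q_{\mathbf y}).$$

Before any trial starts, this is at most $1$. Over all histories there are finitely many starting and finishing times. At each of them up to $T$, and at $T$ itself, first update $\phi$, then process the arriving results, and then start the new trials. By (a)–(c), none of these steps increases the sum. At time $T$ we therefore have

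$$\sum_{\mathbf y}e^{-K_{\mathbf y}}\|g_{\mathbf y}\|\le1.\tag{4}$$

Let $P(\mathbf y)$ be the marginal probability of $\mathbf y$, so that the posterior density relative to the prior is $g_{\mathbf y}/P(\mathbf y)$. By Jensen's inequality under the posterior, its divergence from the prior is at most

$$\frac1{\alpha-1}\log\left\|\frac{g_{\mathbf y}}{P(\mathbf y)}\right\|^\alpha=(1+\epsilon)\log\frac{\|g_{\mathbf y}\|}{P(\mathbf y)}.$$

By Jensen's inequality and (4), $\mathrm{E}\log(\|g_{\mathbf Y}\|/P(\mathbf Y))\le\mathrm{E}\,K_{\mathbf Y}$. This gives the stated bound. □

**Theorem 3.4.** *In a model of dimension at most $d$, every strategy on a fixed schedule gains at most*

$$(1+\epsilon)\left(d+\frac{16\kappa}{\epsilon\zeta}\right)\log Z(\zeta)$$

*for all $\zeta>0$ and $0<\epsilon\le1$.*

*Proof.* In Proposition 3.3, take $T=t_n$ and $\phi(s)=\log Z_{m(s)}$, where $m(s)=\#\{i:t_i\le s\}$. By (1),

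$$\zeta e^{\phi(s_i)-\phi(t_i)}\le\frac{\zeta Z_{\sigma(i)}}{Z_i}=1-\frac{Z_{i-1}}{Z_i}\le\log\frac{Z_i}{Z_{i-1}}.$$

These terms sum to $\log Z(\zeta)$. □

### 3.4 Comparison

**Corollary 3.5.** *In the $d$-threshold model, for all $d$, $a$, $b$ and every schedule, posterior sampling obtains at least $1/89$ of the optimal gain.*

*Proof.* Take $\epsilon=1$ and $\zeta=\kappa/(ed)$ in Theorem 3.4. Since $2(1+16e)<89$, the claim follows from Theorem 3.1. □

## 4 Random response times

We now have $k$ observers, each working on at most one trial at a time. A trial cannot be aborted. The experimenter may leave observers idle and may use everything seen so far, including the timing of the results.

Except in Section 4.2, the durations $C_1,C_2,\dots$, numbered in order of starting, are i.i.d. and independent of $\Theta$ and of the noise in the results. They are positive, with distribution function $F$ and mean $\mu<\infty$, and they are not known in advance. If $V_k(T)$ is the optimal gain by time $T$, the optimal rate is

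$$R_k:=\limsup_{T\to\infty}V_k(T)/T.$$

All our lower bounds hold for the lower limit as well.

The function $\lambda$ defined by (3) is increasing, and $\lambda(\rho)/\rho$ is decreasing and at most one. In particular,

$$\lambda(\rho)\le\lambda(M\rho)\le M\lambda(\rho)\qquad(M\ge1).\tag{5}$$

### 4.1 The optimal rate

**Theorem 4.1.** *Let $d\ge1$ and $0<\epsilon\le1$. In every model of dimension at most $d$,*

$$R_k\le(1+\epsilon)^2\,d\,\lambda\!\left(\frac{16\,\kappa k}{\epsilon^2d\mu}\right).\tag{6}$$

*In the $d$-threshold model, posterior sampling with no observer ever idle attains a rate of at least*

$$(1-\epsilon)\,d\,\lambda\!\left(\frac{\epsilon\,\kappa k}{11\,d\mu}\right).\tag{7}$$

*Proof. Upper bound.* Let $N$ be the number of trials started by time $T$. For every $m>0$,

$$\sum_{i\le N}\min\{C_i,m\}\le k(T+m).\tag{8}$$

Thus, given the randomization and almost any sequence of durations, $N$ is bounded and Proposition 3.3 applies. We use it with $\phi(s)=\beta s$ and then average.

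The event $\{N\ge i\}$ is independent of $C_i$. Therefore

$$\mathrm{E}\sum_{i\le N}e^{-\beta C_i}=\mathrm{E}(N)\,\mathrm{E}(e^{-\beta C}),\qquad\mathrm{E}(N)\le\frac{k(T+m)}{\mathrm{E}\min\{C,m\}}.$$

Letting first $T$ and then $m$ tend to infinity gives

$$R_k\le(1+\epsilon)\left(d\beta+\frac{16\kappa k}{\epsilon\mu}\,\mathrm{E}(e^{-\beta C})\right).$$

For $\beta=\lambda(16\kappa k/(\epsilon^2d\mu))$, the second term in the parentheses equals $\epsilon d\beta$. This proves (6).

*Lower bound.* We may assume $\epsilon<1$. The observers form independent renewal processes, independent of $\Theta$ and the noise. By Theorem 3.1, the gain by time $T$ is at least $d\,\mathrm{E}\log Z(\zeta)$, where $\zeta=\kappa/(ed)$ and $Z$ belongs to the schedule of finished trials.

Put $\rho=\epsilon\kappa k/(11d\mu)$, $\lambda=\lambda(\rho)$ and $u=1/\lambda$, and take $t$ from Lemma A.3. Divide time into windows of length $v=u+t$. Let $N_{mj}$ count the trials of observer $j$ that start in $[mv,mv+u]$ and last at most $t$.

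These trials lie in window $m$, and the trials of one observer are disjoint. Choosing in each window a set of trials of a single observer therefore gives

$$Z(\zeta)\ge\prod_{m:\,(m+1)v\le T}\left(1+\sum_{j=1}^k\bigl((1+\zeta)^{N_{mj}}-1\bigr)\right).$$

On $[0,\infty)^k$, the function $\log(1+\sum_j(e^{r_j}-1))$ is convex in each variable separately, and it is at least $\log(1+\sum_jr_j)$. By independence of the observers and Jensen's inequality, the expected logarithm of factor $m$ is at least

$$\log\bigl(1+k\log(1+\zeta)\,\mathrm{E}N_{m1}\bigr).$$

For non-lattice $F$, the renewal theorem (Feller, 1971, Ch. XI) says that the expected number of starts of one observer in $[mv,mv+u]$ tends to $u/\mu$. Hence

$$\liminf_{m\to\infty}\mathrm{E}N_{m1}\ge uF(t)/\mu.$$

For lattice $F$ with span $\ell$, define the windows with $u$ and $t$ rounded down to multiples of $\ell$. This preserves $F(t)>0$ and does not lengthen the windows. Each starting interval contains $\lfloor u/\ell\rfloor+1$ lattice points, and the renewal probability at a lattice point tends to $\ell/\mu$. The same lower limit follows, with the original $u$.

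Since $\zeta\le(\log2)/e$, we have $\log(1+\zeta)\ge\kappa/(4d)$. As $4e<11$, the rate is at least

$$d\,\frac{\log\bigl(1+e\rho F(t)/(\epsilon\lambda)\bigr)}{t+1/\lambda}.$$

By Lemma A.3, this is at least $(1-\epsilon)d\lambda$. □

By (5), taking $\epsilon=1/2$ shows that (6) and (7) differ by at most a universal factor.

### 4.2 Response times that depend on the result

In the cost model of Kujala (2008, Sec. 3.4), the law of the duration may depend on the result. Suppose that a trial with result $y$ has a positive duration with distribution function $F_y$ and finite mean. Put $F=\max\{F_0,F_1\}$, and define $\mu$ and $\lambda$ from this $F$. Let $\bar\mu$ be the mean of the distribution function $\min\{F_0,F_1\}$.

For the lower bound, we use *rounds* of size $n$ with deadline $t$. In a round, we fix $n$ placements, hand them out as observers become free, and wait a further time $t$ after the last one has started. A result is *timely* if its trial lasted at most $t$.

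No observer is idle while placements are waiting to be handed out. As in list scheduling (Graham, 1966), it follows that

$$\text{time for }m\text{ rounds}\ \le\ mt+\frac1k\,(\text{total duration of their }mn\text{ trials}).\tag{9}$$

**Theorem 4.2.** *With result-dependent durations, (6) still holds in every model of dimension at most $d$. In the $d$-threshold model, for $0<\epsilon<1$,*

$$R_k\ge(1-\epsilon)\,d\,\lambda\!\left(\frac{\epsilon(b-a)^2k}{119\,d\bar\mu}\right).$$

*Proof.* Give trial $i$ the two potential durations $C_i^y=F_y^{-1}(U_i)$, where the $U_i$ are independent and uniform. Its actual duration is $C_i^{Y_i}$. The minimum $C_i$ of the two has distribution function $F$, and the maximum has mean $\bar\mu$.

For the upper bound, condition on all the $U_i$ and reveal each result early, at time $s_i+C_i$. Everything the experimenter sees, including which trials are still running, is a function of the results revealed so far. Proposition 3.3 thus applies with $t_i=s_i+C_i$. Inequality (8) remains true, and the rest of the proof of (6) is unchanged.

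For the lower bound, let $\rho$ be the argument of $\lambda$ in the statement, put $\lambda=\lambda(\rho)$, and take $t$ from Lemma A.3. Since $\lambda\le\rho\le k/\bar\mu$, the integer $n=\lfloor k/(\lambda\bar\mu)\rfloor$ is at least $k/(2\lambda\bar\mu)$.

Use rounds of size $n$ with deadline $t$. Record each result as $0$, $1$ or "late", and draw the placements by posterior sampling given the earlier records only. Apply Lemma A.1 to the records, keeping only the term of a result $y$ with $F_y(t)=F(t)$. It shows that the largest gain of one recorded trial is at least $(b-a)^2F(t)/8$. By Theorem 3.1 for a batch and Remark 3.1, each round gains at least

$$d\log\left(1+\frac{n(b-a)^2F(t)}{8ed}\right)\ge d\log\left(1+\frac{e\rho F(t)}{\epsilon\lambda}\right),$$

where we used $16e^2<119$.

By (9) and the law of large numbers, the long-run time per round is at most $t+1/\lambda$. Hence, for every $r<1/(t+1/\lambda)$, the first $\lfloor rT\rfloor$ rounds are complete by time $T$ with probability tending to one. By Lemma A.4, the possibility of unfinished rounds costs only $o(T)$ information. Lemma A.3 now gives the claim. □

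### 4.3 Other models

We return to durations that are independent of the results. For a model with dichotomous results, let $I_n$ be the optimal gain of $n$ consecutive trials, and put $\iota=\liminf_nI_n/n$.

The next proof combines two familiar devices: speculative evaluation of a decision tree (e.g., Brockwell, 2006) and replication of requests (e.g., Dean and Barroso, 2013).

**Theorem 4.3.** *Every model with dichotomous results, graded or not, satisfies $R_k\ge\iota\,\lambda(k/\mu)/18$. If its dimension is at most $d$, where $1\le d<\infty$, then*

$$\frac{\iota}{18}\,\lambda(k/\mu)\le R_k\le45\,d\,\lambda(k/\mu).$$

*Proof.* The upper bound follows from (6) with $\epsilon=1$, from (5), and from $64\log2<45$.

For the lower bound, put $\rho=k/\mu$ and $\lambda=\lambda(\rho)$. Lemma A.3 with $\epsilon=1/2$ gives a $t$ with $\rho F(t)\ge\frac12\lambda e^{\lambda t/2}$. Put $m=1+\lfloor\lambda t/3\rfloor$.

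We reproduce a given deterministic sequential strategy in rounds with deadline $t$. The next $m$ levels of its decision tree have $2^m-1$ nodes. Assign $\lceil m/F(t)\rceil$ trials to each node. The size $n$ of the round satisfies

$$n\le\frac{4^m}{F(t)}\le\frac{4e^{\lambda t/2}}{F(t)}\le\frac{8\rho}{\lambda}.$$

By (9), the long-run time per round is at most $t+8/\lambda\le11m/\lambda$.

At the end of a round, walk down the tree, using at each node its first timely trial in order of starting. If a visited node has no timely trial, discard the round and repeat it. Each node has no timely trial with the same probability, which is at most $e^{-m}$. These events are independent of each other, of $\Theta$ and of the results.

Hence a round succeeds with a fixed probability of at least $1-me^{-m}\ge1-1/e$. Given $\Theta$ and success, its $m$ results have exactly the law that the sequential strategy would produce.

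Since $(1-1/e)/11>1/18$, the first $\lfloor\lambda T/18\rfloor$ results are reproduced by time $T$ with probability tending to one, uniformly over strategies. Choose a nearly optimal strategy of that length, extended arbitrarily beyond it, and apply Lemma A.4. □

### 4.4 Specific examples

**Corollary 4.4.** *Fix a $d$-threshold model and a law of the durations as in Section 4.1 or 4.2, and let $C$ have distribution function $F$. As $k\to\infty$:*

1. *If $\lambda(2\rho)/\lambda(\rho)\to1$ as $\rho\to\infty$, then $R_k\sim d\,\lambda(k/\mu)$.*
2. *If $-\log\mathrm{E}(e^{-\beta C})\sim c\beta^\nu$ as $\beta\to\infty$, with $c,\nu>0$, then $R_k\sim d\,(c^{-1}\log k)^{1/\nu}$.*
3. *If $F(t)$ is of order $t^\gamma$ as $t\to0$, with $\gamma>0$, then $R_k$ is of order $k^{1/(1+\gamma)}$.*

*Proof.* In the first case, constant factors in the argument of $\lambda$ are asymptotically irrelevant, so we may let $\epsilon\to0$ in Theorems 4.1 and 4.2.

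In the second case, taking logarithms in (3) gives $c\lambda(\rho)^\nu\sim\log\rho$, and the first case applies.

In the third case, $\mathrm{E}(e^{-\beta C})=\int_0^\infty F(s/\beta)e^{-s}\,ds$ is of order $\beta^{-\gamma}$. Thus $\lambda(\rho)$ is of order $\rho^{1/(1+\gamma)}$. □

**Example 4.1.** If the essential infimum of the response time is $t_0>0$, then $\nu=1$ and $c=t_0$, so

$$R_k\sim\frac{d\log k}{t_0}.$$

Neither the mean response time nor the guessing and lapsing rates enter the leading term.

**Example 4.2.** Suppose an observer answers when a unit-variance Brownian motion, started at $0$ with drift $\pm v\ne0$ according to $f_x(\Theta)$, first reaches $\pm\ell$. There is no additional non-decision time. By symmetry, the duration is independent of the result and of the sign of the drift. Its Laplace transform is $\cosh(\ell v)/\cosh(\ell\sqrt{v^2+2\beta})$. Hence

$$R_k\sim\frac{d\,(\log k)^2}{2\ell^2}.$$

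**Example 4.3.** For exponential response times, (3) is a quadratic equation. Up to universal factors,

$$R_k\asymp\frac1\mu\min\left\{\kappa k,\ \sqrt{d\kappa k}\right\}.$$

The rate grows linearly up to about $d/\kappa$ observers and as a square root thereafter.

### 4.5 Discussion

With one observer, the response time enters the optimal rate only through its mean. With many, the mean determines how many trials can be started, while the Laplace transform determines how many are answered before they become obsolete. Since $e^{-\lambda C}$ is convex in $C$, a mean-preserving spread of the response time can only increase $\lambda$. In particular, constant response times give the smallest $\lambda$ for a given mean.

The assumptions behind the upper bound matter. With infinitely many independent thresholds, each observer can work on a separate one, and the rate is linear in $k$. It is also linear if exponential trials can be aborted and restarted at no cost.

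Two questions remain open. We have not determined the leading constant in case 3 of Corollary 4.4. For result-dependent durations, our lower bound uses a deadline, and we do not know whether plain posterior sampling suffices.

## A Lemmas

In the first two lemmas, $p_0$ and $p_1$ are the laws of a result in a finite set, and $\kappa$ is the largest gain of one trial. Put $\bar p=(p_0+p_1)/2$ and, where $\bar p>0$, $v=(p_1-p_0)/(p_1+p_0)$. Then $p_0=\bar p(1-v)$, $p_1=\bar p(1+v)$ and $\sum_y\bar pv=0$.

**Lemma A.1.** *We have*

$$\kappa\ge\frac12\sum_y\bar pv^2=\sum_y\frac{(p_1-p_0)^2}{4(p_0+p_1)}.$$

*Proof.* The gain at $z=1/2$ is $\frac12\sum_y\bar p\,[(1+v)\log(1+v)+(1-v)\log(1-v)]$. The bracket and its derivative vanish at $v=0$, and its second derivative is at least $2$. It is therefore at least $v^2$. □

**Lemma A.2.** *Let $\alpha\ge2$, $A,B\ge0$ and $w=\min\{1,16(\alpha-1)\kappa\}$. Then*

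$$\sum_y\bigl\|(Ap_0(y),Bp_1(y))\bigr\|_\alpha\le(1-w)\|(A,B)\|_\alpha+w(A+B).$$

*Proof.* The case $w=1$ is the triangle inequality, and the case $AB=0$ is trivial. By symmetry, assume $A\ge B>0$.

Put $\omega(v)=\|(A(1-v),B(1+v))\|_\alpha$, so that the left side is $\sum_y\bar p\,\omega(v)$. Let $r(v)=\omega(v)-\omega(0)-\omega'(0)v$. We claim that

$$r(v)\le4(\alpha-1)Bv^2\qquad(-1\le v\le1).$$

For $|v|<1$, differentiation gives

$$\omega''(v)=4(\alpha-1)A^2B^2\,\frac{\bigl(AB(1-v^2)\bigr)^{\alpha-2}}{\omega(v)^{2\alpha-1}}\le\frac{4(\alpha-1)A^2B^2}{\omega(v)^3}\le\frac{4(\alpha-1)B}{(1-v)^2}.$$

Here we used $\omega^2\ge AB(1-v^2)$, then $\omega\ge A(1-v)$ and $\omega\ge B$. For $v\le1/2$, integrating twice gives

$$r(v)\le4(\alpha-1)B\,(-\log(1-v)-v)\le4(\alpha-1)Bv^2.$$

For $v>1/2$, note that $\omega(1)=2B$ and $\omega(0)+\omega'(0)=2B^\alpha\omega(0)^{1-\alpha}\ge0$. Convexity then gives $r(v)\le vr(1)\le2Bv\le4Bv^2$. This proves the claim.

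By the claim and Lemma A.1, the left side of the lemma is at most $\omega(0)+8(\alpha-1)\kappa B$. Finally, $\omega(0)\le\sqrt{A^2+B^2}\le A+B/2$, so $B\le2(A+B-\omega(0))$. □

**Lemma A.3.** *Let $0<\epsilon<1$ and $\lambda=\lambda(\rho)$. There is a $t>0$ with $\rho F(t)\ge\epsilon\lambda e^{(1-\epsilon)\lambda t}$. For this $t$,*

$$\frac{\log\bigl(1+e\rho F(t)/(\epsilon\lambda)\bigr)}{t+1/\lambda}\ge(1-\epsilon)\lambda.$$

*Proof.* If there were no such $t$, then (3) and integration by parts would give

$$1=\rho\int_0^\infty F(t)e^{-\lambda t}\,dt<\int_0^\infty\epsilon\lambda e^{-\epsilon\lambda t}\,dt=1.$$

For the second claim, the numerator is at least $1+(1-\epsilon)\lambda t$. □

**Lemma A.4.** *Let $V$ take at most $M$ values. Suppose that $V$ is a function of $W$ on an event that is determined by $W$ and has probability $1-p$. Then $\mathrm{I}(\Theta;W)\ge\mathrm{I}(\Theta;V)-p\log M$. The same holds with both informations conditioned on the randomization of the strategy.*

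*Proof.* By the chain rule, $\mathrm{I}(\Theta;V)$ is at most $\mathrm{I}(\Theta;W)$ plus the expected entropy of $V$ given $W$. That entropy is zero on the event and at most $\log M$ elsewhere. The conditional version follows by averaging. □

## References

A. Ambainis, S. A. Bloch, and D. L. Schweizer. Delayed binary search, or playing twenty questions with a procrastinator. *Algorithmica*, 32:641–651, 2002.

A. E. Brockwell. Parallel Markov chain Monte Carlo simulation by pre-fetching. *Journal of Computational and Graphical Statistics*, 15:246–261, 2006.

F. Cicalese and U. Vaccaro. Binary search with delayed and missing answers. *Information Processing Letters*, 85:239–247, 2003.

J. Dean and L. A. Barroso. The tail at scale. *Communications of the ACM*, 56(2):74–80, 2013.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition, 1971.

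P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4:21–23, 1983.

R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45:1563–1581, 1966.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9:136–143, 1963.

B. Jedynak, P. I. Frazier, and R. Sznitman. Twenty questions with noise: Bayes optimal policies for entropy loss. *Journal of Applied Probability*, 49:114–136, 2012.

K. Kandasamy, A. Krishnamurthy, J. Schneider, and B. Póczos. Parallelised Bayesian optimisation via Thompson sampling. In *Proceedings of AISTATS*, 2018.

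J. V. Kujala. Bayesian adaptive estimation under a random cost of observation associated with each observable variable. Preprint, University of Jyväskylä, 2008.

J. V. Kujala. Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. *Bernoulli*, 22:615–651, 2016.

H. T. Kung. Synchronized and asynchronous parallel algorithms for multiprocessors. In J. F. Traub, editor, *Algorithms and Complexity: New Directions and Recent Results*. Academic Press, 1976.

S. Pallone, P. I. Frazier, and S. G. Henderson. Multisection: Parallelized bisection. In *Proceedings of the Winter Simulation Conference*, 2014.

S. Rodriguez and M. Ludkovski. Generalized probabilistic bisection for stochastic root finding. *ACM Transactions on Modeling and Computer Simulation*, 30(1), 2020.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

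S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

R. Sibson. Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14:149–160, 1969.

R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 6:299–300, 1997.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294, 1933.
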